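\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.8]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\yex}{y^{\mathrm{extr}}}
\newcommand{\rex}{r^{\mathrm{extr}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Rate of Nonlinear Acceleration by a Change of Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Nonlinear Acceleration (GNA) is a scheme of Scieur that covers Anderson acceleration, multi-secant quasi-Newton methods and Krylov methods. Its main theorem says that, on linear problems, it converges at the Chebyshev rate and terminates in finitely many steps. We give a short, self-contained proof that uses no approximation theory. The successive minimal residuals are conjugate, so changing signs in a combination of them changes its length by a bounded factor. One such change of signs, together with Pythagoras' theorem, gives the exact rate. Conjugacy also gives finite termination. The printed statement needs three corrections, among them a missing factor $2$. We prove the corrected statement for every weight matrix and every preconditioner, and show that its constants cannot be improved.
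\end{abstract}

\section{Introduction}

Suppose we look for a solution of
\[
    x^* = g(x^*),
\]
and have already evaluated $g$ at points $y_0,\ldots,y_{N-1}$. Nonlinear acceleration finds the shortest affine combination of the residuals $g(y_i)-y_i$, then uses its coefficients to estimate $x^*$. The best known example is due to \citet{anderson}. \citet{scieur} added a weight matrix $W$ and a preconditioner $P$, and recovered many quasi-Newton and Krylov methods as special cases. Their convergence for linear $g$ is then described by a single result \citep[Theorem~4.1]{scieur}, which is the subject of this paper.

The proof given there, like that of its predecessor \citep[Theorem~2.3]{online}, follows the classical analysis of conjugate gradients. It turns the iterates into polynomials in a matrix, bounds these on an interval containing the spectrum, and quotes the solution of the resulting approximation problem by Chebyshev polynomials \citep{golub}. Finite termination takes a separate argument, given in \citep{online}, which uses the minimal polynomial. This route is the simplest we know of that reaches the exact rate.

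Other analyses of conjugate gradients avoid polynomials. \citet{karimi} use a potential function, and \citet{diak} use an approximate duality gap; see also \citep{nemirovski} and \citep[Theorem~5.4]{chewi}. These give the right order for the number of iterations, but not the rate in the theorem. With $\kappa$ the inverse condition number, the bounds on the squared error in \citep{karimi,diak} shrink by about $1-\sqrt{\kappa}$ per step, while the theorem requires about $1-4\sqrt{\kappa}$.

\textbf{Contributions.} We obtain the exact rate and finite termination directly from the optimality conditions of the least-squares problem solved by GNA. The tools are a geometric sum and Pythagoras' theorem. The argument also handles online acceleration with two more lines. Since \citep[Theorem~4.1]{scieur} is false as printed, we state the corrections explicitly and show that each is necessary.

\textbf{Paper Organization.} Section~\ref{sec:gna} recalls the algorithm. Section~\ref{sec:rate} states the results, and Section~\ref{sec:krylov} compares the argument with earlier ones. The proof of the theorem is in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:examples}, which the proof does not use, contains the examples.

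\subsection{Notations and Assumptions}

We keep the setting of \citep{scieur}. The map is $g(x)=G(x-x^*)+x^*$ on $\mathbb{R}^d$, and from a starting point $y_0$ the iterates are
\begin{equation}\label{eq:iter}
    x_i = g(y_{i-1}), \qquad y_i = \textstyle\sum_{j=1}^{i}\alpha_j^{(i)}x_j .
\end{equation}
The standing assumptions are the following.
\begin{itemize}
    \item $G$ is symmetric and $0\preceq G\preceq(1-\kappa)I$, where $0<\kappa<1$.
    \item For each $i$, we have $\sum_{j=1}^i\alpha_j^{(i)}=1$ and $\alpha_i^{(i)}\neq0$.
\end{itemize}
As in \citep{scieur}, the iterates may instead be given in the form
\begin{equation}\label{eq:poly}
    x_i = g(y_{i-1}), \qquad y_i = x^*+p_i(G)(y_0-x^*), \qquad \deg p_i=i,\quad p_i(1)=1.
\end{equation}
For a symmetric $W\succ0$ we write $\|v\|_W=(v^TWv)^{1/2}$. The induced matrix norm is $\|M\|_W=\|W^{1/2}MW^{-1/2}\|_2$, which equals $\|M\|_2$ when $M$ commutes with $W$. The affine hull is denoted by $\aff$.

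\subsection{Residuals and Target Rate}

The residuals are
\begin{equation}\label{eq:res}
    r_i = x_i-y_{i-1} = (G-I)(y_{i-1}-x^*),
\end{equation}
and we set $Y=[y_0,\ldots,y_{N-1}]$ and $R=[r_1,\ldots,r_N]$. The rate we aim for is
\[
    \rho_n=\frac{2\xi^n}{1+\xi^{2n}}=\frac{2}{\xi^{-n}+\xi^{n}}, \qquad\text{where}\quad \xi=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}, \quad\text{that is,}\quad \sqrt\kappa=\frac{1-\xi}{1+\xi}.
\]

\section{Generalized Nonlinear Acceleration}\label{sec:gna}

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\textbf{Algorithm GNA} \citep{scieur}. Given $Y$, $R$, a weight $W\succ0$ and any $d\times d$ matrix $P$:
\begin{enumerate}
    \item Choose $\gamma_W$ minimizing $\|R\gamma\|_W$ subject to $\one^T\gamma=1$.
    \item Return $\yex=(Y-PR)\gamma_W$.
\end{enumerate}
\end{minipage}}
\end{center}

The matrix $P$ may depend on the iterates. We make no assumption on the rank of $R$: for any minimizer, $R\gamma_W$ is the unique point of least $W$-norm in $\aff\{r_1,\ldots,r_N\}$. By \eqref{eq:res} and $\one^T\gamma_W=1$, the residual $\rex=g(\yex)-\yex$ of the output is
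\begin{equation}\label{eq:rex}
    \rex=(G-I)(Y\gamma_W-x^*-PR\gamma_W)=\big(I-(G-I)P\big)R\gamma_W .
\end{equation}

\subsection{Choice of \texorpdfstring{$W$}{W}}

The two standard weights are $I$ and $(I-G)^{-1}$. (The second is written with the opposite sign in \citep{scieur}.) Both commute with $G$. A product of commuting positive semidefinite matrices is symmetric positive semidefinite, so whenever $WG=GW$,
\begin{equation}\label{eq:sandwich}
    W(I-G)\ \text{is symmetric}\qquad\text{and}\qquad \kappa W\preceq W(I-G)\preceq W.
\end{equation}
For $W=I$ this is just the assumption on $G$. To treat all weights at once, we put
\[
    c_W=\begin{cases}1&\text{if } WG=GW,\\[2pt] \sqrt{\lambda_{\max}(W)/\lambda_{\min}(W)}&\text{otherwise.}\end{cases}
\]

\section{Rate of Convergence}\label{sec:rate}

\subsection{Change of Signs}

The whole analysis rests on one fact about nested affine spaces.

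\begin{proposition}\label{prop:sign}
Let $W\succ0$ commute with $G$. Let $\cA_0\subseteq\cdots\subseteq\cA_n$ be affine subspaces of $\mathbb{R}^d$, and let $s_k$ be the point of least $W$-norm in $\cA_k$. If $Gs_k\in\cA_{k+1}$ for all $k<n$, then
\[
    \|s_n\|_W\le\rho_n\|s_0\|_W .
\]
If moreover $n\ge d$, then $s_n=0$.
\end{proposition}

Appendix~\ref{sec:proof_sign} gives the proof. The idea is that the points $s_k$ are orthogonal for $W(I-G)$, while their increments are orthogonal for $W$. By the first property, changing signs in $\sum_k a_ks_k$ changes its length by a factor of at most $1/\sqrt\kappa$. By the second, that length can be read off from the partial sums of the $a_k$. We choose the $a_k$ so that comparing the two lengths gives a telescoping sum.

\subsection{Optimal Rate of Offline GNA}

\begin{theorem}[Theorem 4.1 of \citep{scieur}, corrected]\label{thm:main}
Run GNA on $N\ge1$ pairs $(x_i,y_{i-1})$ from \eqref{eq:iter} or \eqref{eq:poly}, with any $W\succ0$ and any $P$. Then
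\begin{align}
    \|\rex\|_W &\le \|I-(G-I)P\|_W\ \min_{\deg p\le N-1,\ p(1)=1}\|p(G)r_1\|_W \label{eq:first}\\
    &\le \|I-(G-I)P\|_W\ c_W\,\frac{2\xi^{N-1}}{1+\xi^{2(N-1)}}\,\|r_1\|_W. \label{eq:second}
\end{align}
Furthermore, $\rex=0$ once $d$ steps have been made, that is, when $N-1\ge d$.
\end{theorem}

Appendix~\ref{sec:proof_main} deduces this from Proposition~\ref{prop:sign}. The bounds differ from the printed ones in three places, and Appendix~\ref{sec:examples} shows that each change is forced.
\begin{itemize}
    \item The printed rate lacks the factor $2$. For $N=1$ and $P=0$ it reads $\|r_1\|_W\le\frac12\|r_1\|_W$. The corrected rate is attained for every $N$ and $\kappa$.
    \item The printed prefactor is $\|I-(G-I)P\|_2$. It agrees with ours when $W$ commutes with $G$ and $P$, but can be too small otherwise.
    \item The printed bound lacks $c_W$. For weights that do not commute with $G$, no smaller function of the condition number of $W$ can replace it.
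\end{itemize}
In particular, for $W=I$ with any $P$, and for $W=(I-G)^{-1}$ with $P=\beta I$, the only change is the factor $2$.

\subsection{Online GNA}

Proposition~\ref{prop:sign} does not ask that the $\cA_k$ be Krylov spaces. We can therefore feed extrapolated points back into the iteration without checking that the result still has the form \eqref{eq:poly}. We consider steps of the type used in \citep[Proposition~4.2]{scieur}, with one fixed weight.

\begin{proposition}\label{prop:online}
Let $W\succ0$ commute with $G$. Suppose that, for each $i\geq 1$,
\[
    x_i=g(y_{i-1}),\qquad y_i=Y_i\tilde\gamma_i+\beta_iR_i\gamma_{W,i},\qquad \one^T\tilde\gamma_i=1,\quad\beta_i\ne0,
\]
where $Y_i$, $R_i$ and $\gamma_{W,i}$ are formed from the first $i$ pairs. Then the output of GNA on $N$ pairs satisfies $\|\rex\|_W\le\|I-(G-I)P\|_W\,\rho_{N-1}\|r_1\|_W$, and $\rex=0$ when $N-1\ge d$.
\end{proposition}
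\begin{proof}
Take $\cA_k=\aff\{r_1,\ldots,r_{k+1}\}$, so that $R_i\gamma_{W,i}=s_{i-1}$. By \eqref{eq:res}, $r_{i+1}=R_i\tilde\gamma_i+\beta_i(G-I)s_{i-1}$. Hence $Gs_{i-1}=s_{i-1}+(r_{i+1}-R_i\tilde\gamma_i)/\beta_i\in\cA_i$. Now apply Proposition~\ref{prop:sign} and \eqref{eq:rex}.
\end{proof}

\section{Connections with Krylov Methods}\label{sec:krylov}

\subsection{MINRES and Conjugate Gradient}

In the setting of Theorem~\ref{thm:main}, the $s_k$ are the residuals of MINRES when $W=I$, and those of conjugate gradients when $W=(I-G)^{-1}$; see \citep{walker,scieur} for such equivalences. Their orthogonality relations, and the deduction of finite termination from them, go back to \citet{hestenes} and \citet{stiefel}. Expanding residuals along orthogonal increments is also standard \citep{gps}. The case $n=1$ of Proposition~\ref{prop:sign} is Kantorovich's bound for steepest descent.

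\subsection{Comparison with Previous Work}

Written out in full, the proof in \citep{online,scieur} has four parts:
\begin{enumerate}
    \item identifying the affine hull of the residuals with a set of polynomials;
    \item diagonalizing $G$, to pass to a scalar problem on $[0,1-\kappa]$;
    \item constructing the Chebyshev polynomials, bounding them on $[-1,1]$, evaluating them outside this interval and rescaling them (this part is cited there, not proved);
    \item using the minimal polynomial of $G$, for termination.
\end{enumerate}
We keep a short form of the first part, since \eqref{eq:first} is itself a statement about polynomials. Proposition~\ref{prop:sign} replaces the other three. It constructs no polynomial or competing method, and it uses the bounds \eqref{eq:sandwich} on just two vectors to get the rate. The weights $\xi^k+\xi^{-k}$ in its proof are, up to a factor $2$, values of Chebyshev polynomials, but all we need is that their partial sums are geometric sums. In the online setting, it also removes the need to prove that the last extrapolation coefficient is nonzero \citep[Proposition~A.1]{online}.

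Identity \eqref{eq:rex} is from \citep{scieur}, and the comparison of norms that gives $c_W$ is standard \citep[Section~2.1]{matalon}. Deriving rates from orthogonality conditions is a theme of \citep{nemirovski,drori,diak}. Sign changes were used to bound condition numbers from below by \citet{forsythe}, in their work on diagonal scaling. What we believe to be new is applying a sign change to the minimal residuals, and the identity \eqref{eq:identity} that turns it into the exact rate.

\appendix

\section{Deferred Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:sign}}\label{sec:proof_sign}

Since $\rho_0=1$, we may assume $n\ge1$. Write $\langle u,v\rangle=u^TWv$, with norm $\|\cdot\|$, and $[u,v]=\langle u,v-Gv\rangle$. By \eqref{eq:sandwich}, $[\cdot,\cdot]$ is also an inner product, and $\kappa\|v\|^2\le[v,v]\le\|v\|^2$. Put $\delta_j=s_j-s_{j+1}$.

\textbf{Orthogonality.} Being the shortest point of $\cA_k$, the vector $s_k$ is orthogonal to the difference of any two points of $\cA_k$. For $j<k$, the points $s_j$, $Gs_j$ and $s_{j+1}$ all lie in $\cA_k$, so
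\[
    [s_k,s_j]=0\qquad\text{and}\qquad\langle s_k,\delta_j\rangle=0 .
\]
Thus $s_0,\ldots,s_n$ are pairwise orthogonal for $[\cdot,\cdot]$, and $\delta_0,\ldots,\delta_{n-1},s_n$ are pairwise orthogonal for $\langle\cdot,\cdot\rangle$. If $n\ge d$, the first family must contain a zero vector. Then $0\in\cA_n$, and so $s_n=0$.

\textbf{Change of signs.} For real $z\neq0$, let
\[
    u(z)=s_0+\sum_{k=1}^{n-1}(z^{-k}+z^{k})\,s_k+\tfrac12(z^{-n}+z^{n})\,s_n,
    \qquad F(z)=\|(1-z)\,u(z)\|^2 .
\]
Replacing $z$ by $-z$ only changes the signs of some coefficients of $u(z)$. As the $s_k$ are orthogonal for $[\cdot,\cdot]$,
\[
    \kappa\|u(\xi)\|^2\le[u(\xi),u(\xi)]=[u(-\xi),u(-\xi)]\le\|u(-\xi)\|^2 .
\]
Since $\kappa=(1-\xi)^2/(1+\xi)^2$, this says that $F(\xi)\le F(-\xi)$.

\textbf{Pythagoras.} Substitute $s_j=\delta_j+\cdots+\delta_{n-1}+s_n$ in $u(z)$. The coefficient of $\delta_k$ is the geometric sum $z^{-k}+\cdots+z^k$, and that of $s_n$ is $z^{-n}+\cdots+z^n$ with its two end terms halved. Multiplying by $1-z$ and using orthogonality,
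\[
    F(z)=\sum_{k=0}^{n-1}(z^{-k}-z^{k+1})^2\,\|\delta_k\|^2+\frac{(1+z)^2}{4}\,(z^{-n}-z^n)^2\,\|s_n\|^2 .
\]
The odd part of $(z^{-k}-z^{k+1})^2$ is $-2z$ for every $k$, and $(z^{-n}-z^n)^2$ is even. Also $\sum_k\|\delta_k\|^2=\|s_0\|^2-\|s_n\|^2$. Therefore
\begin{equation}\label{eq:identity}
    0\le\frac{F(-\xi)-F(\xi)}{\xi}
    =4\big(\|s_0\|^2-\|s_n\|^2\big)-(\xi^{-n}-\xi^n)^2\|s_n\|^2
    =4\|s_0\|^2-(\xi^{-n}+\xi^n)^2\|s_n\|^2 ,
\end{equation}
which is the claimed bound. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

Let $n=N-1$ and $\cA_k=\aff\{r_1,\ldots,r_{k+1}\}$ for $0\le k\le n$. We first check that
\begin{equation}\label{eq:hull}
    \cA_k=\aff\{r_1,Gr_1,\ldots,G^kr_1\}=\{p(G)r_1:\ \deg p\le k,\ p(1)=1\}.
\end{equation}
Under \eqref{eq:iter}, equation \eqref{eq:res} gives $r_{i+1}=\sum_{j\le i}\alpha^{(i)}_jGr_j$. This system is triangular with nonzero diagonal and rows summing to one, hence so is its inverse. Thus $\aff\{r_2,\ldots,r_{k+1}\}=G\cA_{k-1}$, and \eqref{eq:hull} follows by induction. Under \eqref{eq:poly}, the same remark applied to the system $r_{i+1}=p_i(G)r_1$ gives \eqref{eq:hull} at once.

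Since $R\gamma_W$ is the point of least $W$-norm in $\cA_n$, the minimum in \eqref{eq:first} equals $\|R\gamma_W\|_W$. So \eqref{eq:first} follows from \eqref{eq:rex}.

By \eqref{eq:hull} we have $G\cA_k\subseteq\cA_{k+1}$, so Proposition~\ref{prop:sign} applies, with $s_0=r_1$. If $WG=GW$, it gives \eqref{eq:second} directly. For an arbitrary $W$, apply it with the weight $I$ to get a point $s\in\cA_n$ with $\|s\|_2\le\rho_n\|r_1\|_2$. Then
\[
    \|R\gamma_W\|_W\le\|s\|_W\le\sqrt{\lambda_{\max}(W)}\,\rho_n\|r_1\|_2\le\sqrt{\lambda_{\max}(W)/\lambda_{\min}(W)}\,\rho_n\|r_1\|_W ,
\]
which proves \eqref{eq:second} in the remaining case. Finally, if $n\ge d$ then $s=0$, so $R\gamma_W=0$ and $\rex=0$ for every $W$. \qed

\section{Sharpness of the Corrected Statement}\label{sec:examples}

In these examples we take $y_i=x_i$. We may prescribe $r_1$ freely, because $G-I$ is invertible.

\subsection{The Factor 2 and the Number of Steps}\label{sec:ex_rate}

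This example is classical; see \citep{greenbaum}. Let $n\ge1$, $d=N=n+1$, $W=I$, $P=0$ and $G=\diag(\lambda_0,\ldots,\lambda_n)$, with
\[
    \lambda_j=\frac{1-\kappa}{2}\Big(1+\cos\frac{j\pi}{n}\Big),\qquad
    \ell_j=\prod_{i\ne j}\frac{1-\lambda_i}{\lambda_j-\lambda_i},\qquad
    r_1=\big(|\ell_j|^{1/2}\big)_{j=0}^n .
\]
The sign of $\ell_j$ is $(-1)^j$, and Lagrange interpolation gives $p(1)=\sum_j\ell_jp(\lambda_j)$ whenever $\deg p\le n$. Take $p(t)=T_n(\frac{2t}{1-\kappa}-1)$, where $T_n$ is the Chebyshev polynomial, so that $p(\lambda_j)=(-1)^j$. This shows
\[
    \|r_1\|_2^2=\textstyle\sum_j|\ell_j|=T_n\big(\tfrac12(\xi^{-1}+\xi)\big)=1/\rho_n .
\]
For any $p$ with $\deg p\le n$ and $p(1)=1$, the Cauchy--Schwarz inequality gives $1\le\|r_1\|_2\|p(G)r_1\|_2$. Hence $\|\rex\|_2\ge\rho_n\|r_1\|_2$, and Theorem~\ref{thm:main} holds with equality. (If one insists on $G\succ0$, increasing $\lambda_n=0$ slightly comes arbitrarily close to equality.) Here $N=d$ and $\rex\ne0$, so termination does require $N-1\ge d$.

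\subsection{The Norm of the Prefactor}

Let $N=1$, $d=2$, $G=\frac12I$, $W=\diag(1,4)$, $r_1=e_1$ and $P=2(e_2e_1^T-I)$. Then $I-(G-I)P=e_2e_1^T$ and $\rex=e_2$. So $\|\rex\|_W=2$, while $\|I-(G-I)P\|_2\|r_1\|_W=1$. Thus \eqref{eq:first} fails with the spectral norm, even though $W$ commutes with $G$.

\subsection{The Constant \texorpdfstring{$c_W$}{cW}}

Keep $G$, $r_1$ and $P=0$ from Appendix~\ref{sec:ex_rate}. Let $s$ be the point of least Euclidean norm in $\cA_n$, so that $\|s\|_2=\rho_n\|r_1\|_2$. For $\omega>1$, the weight $W=I+(\omega^2-1)ss^T/\|s\|_2^2$ has condition number $\omega^2$. Every $v\in\cA_n$ satisfies $s^Tv=\|s\|_2^2$, hence $\|v\|_W^2=\|v\|_2^2+(\omega^2-1)\|s\|_2^2$. So $s$ is also the point of least $W$-norm, and
\[
    \frac{\|\rex\|_W}{\|r_1\|_W}=\frac{\omega\rho_n}{\sqrt{1+(\omega^2-1)\rho_n^2}} .
\]
As $\omega\to\infty$ this ratio tends to $1$, so no rate of convergence holds uniformly in $W$. This agrees with \citep[Theorem~10]{matalon}. For fixed $\omega$ and $n\to\infty$, the ratio is asymptotic to $\omega\rho_n$, so the constant $c_W=\omega$ in \eqref{eq:second} cannot be lowered.

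\end{document}
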